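\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mais}{\mathsf{MAIS}}
\newcommand{\Vr}{V_\text{r}}

\begin{document}

\title{A Short Proof That Linear Index Coding is Optimal When Two Vertices Meet All Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An index-coding instance in which every message is wanted by exactly one receiver is described by a directed graph. Ong showed that if deleting at most two vertices makes this graph acyclic, then the minimum codelength is the order of a maximum acyclic induced subgraph, and a linear code attains it, over every finite alphabet of size at least two. His proof uses a case analysis to locate a configuration of nine paths. We give a short, self-contained proof that needs no such configuration. In the only hard case, one rerouting step gives three cycles with no common vertex. However these cycles overlap, a simple rule splits their vertices into three classes, and an optimal code consists of the differences within each class, one sum across the classes, and the remaining messages uncoded.
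\end{abstract}

\section{Introduction}

In index coding, which originates with Birk and Kol~\cite{birkkol}, a sender makes one broadcast to several receivers. Each receiver wants one message and already holds some of the others, and the broadcast should be as short as possible. When different receivers want different messages, a directed graph records who holds what. Bar-Yossef et al.~\cite{baryossef} proved that the codelength is at least the order of a maximum acyclic induced subgraph (MAIS) of this graph. In general this bound is not tight, and linear codes are not optimal~\cite{baryossef,lubetzkystav}.

Ong~\cite{ong14} showed that linear codes do attain the MAIS bound when an MAIS omits at most two vertices. The hard case arises when two vertices must be deleted although no two cycles are disjoint. For this case, Ong finds a subgraph made of nine internally disjoint paths. The search studies how paths leaving a cycle cover that cycle, and splits into three cases, with a further reduction and further subcases. A code is then checked path by path. The journal version~\cite{ong17} changes the code but rests on the same structural lemma.

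In this paper, we prove the same theorem without determining the shape of any subgraph. The main observation is that a code saving two symbols can be read off from \emph{any} three cycles that meet in pairs and have no common vertex. It does not matter how often, or in what order, the cycles meet. Such cycles are supplied by a single extremal choice. The only graph-theoretic fact that we take for granted is that an acyclic graph has a topological order.

\section{Notation and the MAIS Lower Bound}

There are $n$ receivers. Receiver~$i$ wants the message $x_i \in \mathcal{X}$, where $\mathcal{X}$ is a finite alphabet with $|\mathcal{X}| \geq 2$. We identify $\mathcal{X}$ with the integers modulo $|\mathcal{X}|$. The \emph{side-information graph} $G$ has vertex set $V(G)=\{1,\dotsc,n\}$, no loops, and an arc $i \rightarrow j$ exactly when receiver~$i$ knows $x_j$. In that case, $j$ is an \emph{out-neighbor} of $i$. All paths and cycles are directed, and ``disjoint'' means vertex-disjoint.

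An \emph{index code} of length $\ell$ is a map $\mathcal{X}^n \rightarrow \mathcal{X}^\ell$ such that every receiver~$i$ can compute $x_i$ from the codeword and the messages of its out-neighbors. The least possible length is $\ell^*(G)$.

Let $\mais(G)$ be the order of an MAIS. Fix one MAIS, and let $\Vr$ be the set of vertices outside it. Thus $\Vr$ is a smallest set of vertices meeting every cycle. The bound of Bar-Yossef et al.~\cite{baryossef} reads
\begin{equation}
\ell^*(G) \geq \mais(G) = n - |\Vr|. \label{eq:lower}
\end{equation}
To see this, set $x_i=0$ for all $i \in \Vr$. The codeword then determines all other messages, because we can run their decoders in reverse topological order. Hence $|\mathcal{X}|^\ell \geq |\mathcal{X}|^{n-|\Vr|}$.

\section{Main Result}

We give a new proof of the following theorem.

\begin{theorem}[Ong~\cite{ong14}] \label{thm:main}
If $|\Vr| \leq 2$, then for every alphabet size $|\mathcal{X}| \geq 2$,
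\begin{equation}
\ell^*(G) = \mais(G) = n - |\Vr|,
\end{equation}
and this length is attained by a linear code.
\end{theorem}

Our codes use only addition and subtraction, so they are valid for any abelian group structure on $\mathcal{X}$, and in particular over every finite field. As in~\cite{ong14}, it follows that when $|\Vr| \leq 2$ the minrank of $G$, which is the optimal linear codelength~\cite{baryossef}, equals $\mais(G)$.

Several ingredients of the proof have antecedents. Kosaraju~\cite{kosaraju} proved that if every three cycles of a directed graph share a vertex, then all its cycles do. Lemma~\ref{lem:three} below is a special case of his theorem, and we claim no novelty for it. It also appears as a preliminary step in~\cite[Proposition~2]{ong14}.\footnote{The argument given there starts from an arbitrary cycle and infers that two further cycles complete it to a triple with no common vertex. This inference can fail: take a cycle of length three in the complete directed graph on three vertices. The proposition itself is true.} We prove it in full in Section~\ref{sec:three}. Our main contribution is Proposition~\ref{prop:color}, which leads directly from the three cycles to a code and so replaces the case analysis of~\cite{ong14}.

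Through a duality between index coding and network coding~\cite{choudhary}, the case $|\Vr|=2$ is closely related to network coding for two unit-rate unicast sessions. Wang and Shroff~\cite{wangshroff} characterized the solvability of that problem using two triples of paths with restricted overlap, an analogue of our triple of cycles. Shenvi and Dey~\cite{shenvidey} and Cai et al.~\cite{cai} gave cut conditions, with proofs that again sort the possible subnetworks into types, such as the butterfly and the grail. Our extremal choice resembles the choice in~\cite{shenvidey} of a detour that returns as late as possible.

Assigning coding vectors by coloring regions of a network is an idea of Fragouli and Soljanin~\cite{fragouli}, and was applied to two sessions by Song et al.~\cite{song}. A code with one sum over distinguished vertices and one symbol for each other vertex has the form of the interlinked-cycle codes of Thapa et al.~\cite{thapa}, which are used in~\cite{ong17}. None of these results is assumed below.

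\section{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:lower}, it suffices to construct a linear code of length $n-|\Vr|$. We use one building block. For a nonempty set $S \subseteq V(G)$ with a chosen representative $r \in S$, the \emph{differences on $S$} are the $|S|-1$ symbols
\begin{equation*}
x_i - x_r, \qquad i \in S \setminus \{r\}.
\end{equation*}
Given these symbols, any one message in $S$ determines all messages in $S$. This yields the following known fact.

\begin{lemma}[\cite{neely,tehrani}] \label{lem:disjoint}
If $G$ has $N$ disjoint cycles, then it has a linear index code of length $n-N$.
\end{lemma}

\begin{IEEEproof}
Send the differences on each of the $N$ cycles, and all other messages uncoded. A receiver on one of the cycles knows the message of its successor, and so recovers its own.
\end{IEEEproof}

Lemma~\ref{lem:disjoint} settles the cases $|\Vr|=0$ and $|\Vr|=1$, and also the case $|\Vr|=2$ when $G$ has two disjoint cycles. For the remaining case we use the next lemma, which is proved in Section~\ref{sec:three}.

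\begin{lemma} \label{lem:three}
If $|\Vr|=2$ and every two cycles of $G$ meet, then $G$ has cycles $C_1,C_2,C_3$ such that no vertex lies on all three.
\end{lemma}

\subsection{Coloring the Three Cycles}

\begin{proposition} \label{prop:color}
Let $C_1,C_2,C_3$ be cycles such that every two meet and no vertex lies on all three. Then the vertices of $C_1 \cup C_2 \cup C_3$ can be partitioned into three nonempty classes $S_1,S_2,S_3$ so that each of these vertices has
\begin{enumerate}
\item[(a)] an out-neighbor in its own class, or
\item[(b)] an out-neighbor in each of the other two classes.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Call a vertex \emph{shared} if it lies on two of the cycles. Let $S_k$ be the set of vertices given color $k$ by this rule:
\begin{itemize}
\item A shared vertex gets the index of the cycle that misses it.
\item A vertex on only one of the cycles gets the color of the next shared vertex along that cycle.
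\end{itemize}
Since every two of the cycles meet, the rule is well defined and uses all three colors. Note that no vertex of $C_k$ gets color~$k$.

A vertex on only one cycle has the same color as its successor on that cycle, so (a) holds. Now take a shared vertex, say on $C_1$ and $C_2$, so that its color is 3. Its successor on $C_1$ has color 2 or 3, and its successor on $C_2$ has color 1 or 3. If either has color 3, then (a) holds. Otherwise (b) holds.
\end{IEEEproof}

\subsection{The Coding Scheme}

Apply Proposition~\ref{prop:color} to the cycles of Lemma~\ref{lem:three}, and choose representatives $r_k \in S_k$. The sender transmits
\begin{itemize}
\item the differences on each of $S_1$, $S_2$, and $S_3$,
\item the sum $x_{r_1}+x_{r_2}+x_{r_3}$, and
\item all messages outside the three classes, uncoded.
\end{itemize}
This linear code has length $(n-3)+1=n-2$.

A receiver satisfying (a) knows a message in its own class, and so recovers the whole class. A receiver satisfying (b) recovers the other two classes. It subtracts the messages of their representatives from the sum, which gives a message in its own class, and then recovers that class too. Every other receiver gets its message uncoded. This proves Theorem~\ref{thm:main}. $\hfill\blacksquare$

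\smallskip
For example, let $G$ be the union of the cycles
\begin{align*}
C_1 &: 1 \rightarrow 3 \rightarrow 4 \rightarrow 1,\\
C_2 &: 2 \rightarrow 3 \rightarrow 4 \rightarrow 2,\\
C_3 &: 1 \rightarrow 5 \rightarrow 2 \rightarrow 1.
\end{align*}
We may take $\Vr=\{1,2\}$. The classes are $S_1=\{2,5\}$, $S_2=\{1\}$, and $S_3=\{3,4\}$, and they give the optimal code $(x_5-x_2,\ x_4-x_3,\ x_1+x_2+x_3)$.

\section{Proof of Lemma~\ref{lem:three}: Three Cycles With No Common Vertex} \label{sec:three}

Label the vertices so that $\Vr=\{1,2\}$ and $3,\dotsc,n$ is a topological order of the MAIS. Then
\begin{equation}
i<j \quad \text{for every arc } i \rightarrow j \text{ with } j \geq 3. \label{eq:order}
\end{equation}
Since $|\Vr|=2$, every vertex is avoided by some cycle. Let $C_1$ be a cycle avoiding vertex~2, and $C_2$ a cycle avoiding vertex~1. By \eqref{eq:order}, for $k=1,2$, the cycle $C_k$ starts at $k$, runs through increasing vertices, and returns to $k$ with its last arc.

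By hypothesis, $C_1$ and $C_2$ meet. Among all such pairs, choose one whose smallest common vertex $s$ is \emph{as large as possible}. Note that $s \geq 3$. Let $C_3$ be any cycle avoiding $s$. We claim that these three cycles have no common vertex.

Suppose that $w$ lies on all three, so that $w>s$. Walk backward from $w$ along $C_3$. By \eqref{eq:order}, the vertices decrease until the walk reaches 1 or 2. So, at that point or earlier, it visits a vertex of $C_1 \cup C_2$ that is smaller than $s$. Let $z$ be the first such vertex visited, and let $P$ be the segment of $C_3$ from $z$ to $w$. Then $P$ is increasing, and all its vertices after $z$ are at least 3. By the symmetry between 1 and 2, we may assume that $z$ lies on $C_1$.

Replace the segment of $C_1$ from $z$ to $w$ by $P$. The result $C_1'$ still increases from vertex~1 until its last arc, so it is a cycle, and it still avoids vertex~2. Moreover:
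\begin{itemize}
\item $C_1'$ avoids $s$, because $z<s<w$ and $P$ avoids $s$.
\item No vertex of $C_1'$ smaller than $s$ lies on $C_2$. For vertices of $C_1$, this holds by the definition of $s$. For inner vertices of $P$, it holds by the choice of $z$.
\end{itemize}
So the smallest common vertex of $C_1'$ and $C_2$ is larger than $s$, contrary to the choice of $C_1$ and $C_2$. $\hfill\blacksquare$

\section{Conclusion}

We have reproved Ong's theorem that linear index codes attain the MAIS bound, for every alphabet size, when at most two vertices meet all cycles of the side-information graph. Beyond the usual code on disjoint cycles, the proof needs one rerouting step to find three cycles with no common vertex, and one coloring rule to turn them into a code.

\end{document}
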